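# A SHORT PROOF OF THE ARROW–ENTHOVEN SUFFICIENCY THEOREM

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Suppose that $x=(x_1,\dots,x_n)$ is to be chosen so as to maximize $f(x)$ among the *feasible* points, those with $x\ge0$ and $g(x)\ge0$. The function $f$ and the components $g^1,\dots,g^m$ of $g$ are differentiable on the non-negative orthant.¹ For a feasible point $x^0$ and a vector of multipliers $\lambda^0$, the conditions of Kuhn and Tucker [6] read

$$
f_x^0+\lambda^0g_x^0\le0,\qquad (f_x^0+\lambda^0g_x^0)\,x^0=0,\qquad \lambda^0g(x^0)=0,\qquad \lambda^0\ge0. \tag{KTL}
$$

Here $f_x^0$ and $g_x^0$ are the derivatives at $x^0$, and vector inequalities hold component by component.

The main theorem of Arrow and Enthoven [1] says that (KTL) guarantees a maximum when $f$ and the $g^j$ are quasi-concave and any one of four supplementary conditions holds. We give a short proof of this theorem, covering all four conditions and adding no hypothesis.

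Recall that $f$ is *quasi-concave* if

$$
f(y)\ge f(x)\quad\text{implies}\quad f[x+\theta(y-x)]-f(x)\ge0\qquad(0\le\theta\le1). \tag{1.1}
$$

Dividing by $\theta$ and letting $\theta$ decrease to zero, we find that

$$
f(y)\ge f(x)\quad\text{implies}\quad f_x(x)(y-x)\ge0. \tag{1.2}
$$

We shall use nothing else about quasi-concavity.

On an *open* convex domain a short argument is well known. If $f_x^0\ne0$, one displaces a supposedly better point slightly and contradicts (1.2); see Crouzeix and Ferland [2], Giorgi [4], and, for a recent use, Ivanov [5]. On the closed orthant the required displacement may be forbidden, and a non-zero gradient is then not enough. This is the difficult case of the theorem, and Arrow and Enthoven settle it by assuming second derivatives. Ferland [3] later generalized their result for twice continuously differentiable functions. We know of no earlier short proof of this case.²

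Our method is to fix a point $y$ strictly better than $x^0$ and to regard the two expressions in (1.1) and (1.2) as functions of $x$. For suitable $y$ and $\theta$, both have a local minimum at $x^0$, and the first-order conditions for these two minima settle the difficult case. Part II contains the proof, a comparison with the original, and examples. Part III carries the argument over to any convex domain.

---

1. At boundary points, derivatives are taken relative to the orthant and may be one-sided. Nothing is assumed outside the orthant, and the first derivatives need not be continuous.

2. The detailed comparison below is with the RAND text of [1]. The full texts of [2], [3] and [4] were not at hand, and our account of them rests on abstracts and recollection.

## II. SUFFICIENCY OF THE KUHN–TUCKER CONDITIONS

As in [1], the variable $x_i$ is called *relevant* if it is positive at some feasible point.

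**Theorem 1** (Arrow and Enthoven): *Suppose that $f,g^1,\dots,g^m$ are differentiable and quasi-concave for $x\ge0$, and that the feasible point $x^0$ satisfies (KTL) with some $\lambda^0$. Then $x^0$ maximizes $f$ among the feasible points, provided at least one of the following holds:*

*(a) $f^0_{x_i}<0$ for some $i$;*

*(b) $f^0_{x_i}>0$ for some relevant $x_i$;*

*(c) $f^0_x\ne0$, and the second-order partial derivatives of $f$ exist at $x^0$;*

*(d) $f$ is concave.*

In [1], condition (c) is phrased as twice differentiability near $x^0$, which footnote 9 there explains as the existence of the second partial derivatives at $x^0$. We have taken the weaker of these two hypotheses.

**Proof:** Write $p=f_x^0$, and let $x$ be feasible. If $\lambda_j^0>0$, then $g^j(x^0)=0\le g^j(x)$, so that $g_x^j(x^0)(x-x^0)\ge0$ by (1.2). Hence (KTL) gives

$$
p(x-x^0)=(p+\lambda^0g_x^0)\,x-\lambda^0g_x^0(x-x^0)\le0. \tag{2.1}
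$$

Now suppose that $f(x^1)>f(x^0)$ for some feasible $x^1$. We show that all four conditions fail.

*Conditions (a) and (b): vary $x^1$.* Every $y\ge0$ near $x^1$ has $f(y)>f(x^0)$, so by (1.2) and (2.1),

$$
py\ge px^0\ge px^1. \tag{2.2}
$$

Taking $y=x^1$ gives $px^0=px^1$. Increasing one coordinate of $x^1$ slightly gives $p\ge0$, so (a) fails. Taking $y=(1-\varepsilon)x^1$ gives $px^1\le0$. Thus, for every feasible $x$ and every $i$,

$$
p_ix_i\le px\le px^0=px^1\le0,
$$

so (b) fails.

*Condition (c): vary $x^0$.* Suppose that the second partial derivatives $H_{ij}=\partial f_{x_j}/\partial x_i$ exist at $x^0$. Put $d=x^1-x^0$ and $x^t=x^0+td$. We have just seen that $pd=0$. Let $s$ be the largest number in $[0,1]$ with $f(x^s)\le f(x^0)$. Then $s<1$, and $f(x^s)=f(x^0)$ by (1.1).

Fix $t$ with $s<t\le1$. Every $x\ge0$ near $x^0$ has $f(x)<f(x^t)$, so by (1.2) and (1.1),

$$
\begin{aligned}
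A(x)&=f_x(x)(x^t-x)\ge0,\\
B(x)&=f\Big[x+\frac st\,(x^t-x)\Big]-f(x)\ge0.
\end{aligned} \tag{2.3}
$$

But $A(x^0)=t\,pd=0$ and $B(x^0)=f(x^s)-f(x^0)=0$. Since any coordinate of $x^0$ may be increased, the partial derivatives of $A$ and $B$ at $x^0$ are non-negative. That is,

$$
p\le t\,Hd\qquad\text{and}\qquad p\le\Big(1-\frac st\Big)f_x(x^s). \tag{2.4}
$$

Let $t$ decrease to $s$. The first bound tends to zero if $s=0$, and the second if $s>0$. Hence $p\le0$. As we already have $p\ge0$, it follows that $p=0$, and (c) fails.

*Condition (d).* If $f$ were concave, it would lie on or below its tangent plane at $x^0$, and (2.1) would give $f(x^1)-f(x^0)\le p(x^1-x^0)\le0$. So (d) fails as well, and the theorem is proved. ∎

Several ingredients of this proof come from [1]: inequality (2.1), the treatment of (d), and the idea of displacing $x^1$. The choice $y=(1-\varepsilon)x^1$ removes the two subcases and the passage to the limit used there for (b). The number $s$ corresponds to the $u^*$ of [1], and the inequalities (2.3) have counterparts in its displays (2.22) and (2.18).

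The substantial change is in the choice of chord for (c). Arrow and Enthoven keep both ends of the chord on one level surface, so that moving one end forces the other to move. They partition the variables, pass to a function $\phi(u,v)$, and classify its possible signs near the origin. They then solve $\phi[u(v),0]=\phi(0,v)$ for an implicit and possibly non-unique $u(v)$, and study this solution in two separate limiting arguments. One of these invokes the law of the mean and the continuity of a derivative at a point that need not be near $x^0$.

When the far end is held fixed at a strictly higher level, the near end is free to move, and all of these steps can be omitted. Only the two explicit functions in (2.3) have to be differentiated. The final limit requires no continuity of derivatives, because the vectors $Hd$ and $f_x(x^s)$ do not depend on $t$.

Three examples, on which the proof does not depend, explain the form it takes. In each, the variables are $u,v\ge0$, the constraint is $-v\ge0$, and $x^0$ is the origin. In each, $p=(0,1)$, so that (KTL) holds with $\lambda^0=1$.

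**(1) Condition (c) cannot be handled by extending $f$ to an open domain.** Let $f=(1+u)v$. For $c>0$ the set $v\ge c/(1+u)$ is convex, so $f$ is quasi-concave on the orthant. Of the four conditions, only (c) holds.

Take any differentiable extension of $f$ to a neighborhood of the origin, and fix a small $b>0$. At both $(0,-(1+2b)\varepsilon)$ and $(2b,-\varepsilon)$ the extension has the value $-(1+2b)\varepsilon+o(\varepsilon)$. At their midpoint it has the value $-(1+b)^2\varepsilon+o(\varepsilon)$, which is lower for small $\varepsilon>0$. Hence no such extension is quasi-concave.

**(2) The first bound in (2.4) is needed.** Define

$$
r_a(u,v)=\tfrac12\Big[u-a+\sqrt{(u-a)^2+4v}\,\Big], \tag{2.5}
$$

a function of the kind mentioned in footnote 6 of [1]. It is continuous and non-negative. For $c>0$, the inequality $r_a\ge c$ is equivalent to the linear inequality $v+c(u-a)\ge c^2$. Thus $r_a$ and its square are quasi-concave.

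Let $f=r_0^2=v+ur_0$. This function is smooth away from the origin, and is differentiable at the origin with gradient $(0,1)$. Yet $f(u,0)=u^2$, so the origin is not a constrained maximum. Here $s=0$, and $H$ fails to exist because $f_u(0,v)=\sqrt v$. Arrow and Enthoven make the same point with an implicitly defined example, which is even continuously differentiable.

**(3) The second bound in (2.4) is needed.** Let $f=r_1$. This function is smooth except at $(1,0)$, and in particular is smooth near the origin. Yet $f(u,0)=\max(u-1,0)$, so again the origin is not a constrained maximum. The one point at which differentiability fails is $x^s$.

## III. AN EXTENSION OF THE THEOREM

In treating (c) we needed only one direction in which to move $x^0$, and only a bound on the change of the gradient in that direction. The same argument therefore applies to any convex domain, with derivatives taken relative to that domain.

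**Theorem 2:** *Let $f$ be differentiable and quasi-concave on a convex set $C\subseteq\mathbb R^n$. Let $x^0,w\in C$, and write $p=f_x^0$ and $e=w-x^0$. Suppose either that $pe<0$, or that $pe>0$ and*

$$
\liminf_{h\downarrow0}\frac{|f_x(x^0+he)-p|}{h}<\infty. \tag{3.1}
$$

*Then $f(x^1)\le f(x^0)$ for every $x^1\in C$ with $p(x^1-x^0)\le0$.*

**Proof:** Suppose that such an $x^1$ has $f(x^1)>f(x^0)$, and define $d,s,t,A,B$ as before. By (1.2), $pd=0$. Applying (1.2) to $x^0$ and $y=x^1+h(w-x^1)$, with $h>0$ small, gives $pe\ge0$. We must therefore have $pe>0$ and (3.1).

The inequalities (2.3) hold at $x=x^0+he$ for small $h>0$. If $s>0$, differentiating $B$ in the direction $e$ gives $pe\le(1-s/t)f_x(x^s)e$. If $s=0$, write $A(x^0+he)\ge0$ as

$$
f_x(x^0+he)\,e\le t\,\frac{f_x(x^0+he)-p}{h}\,d. \tag{3.2}
$$

By (3.1) there are a constant $K$ and a sequence $h\downarrow0$, both independent of $t$, along which $|f_x(x^0+he)-p|\le Kh$. Along this sequence, (3.2) yields $pe\le tK|d|$. In either case, letting $t$ decrease to $s$ gives $pe\le0$, a contradiction. ∎

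If $C$ has interior points and $p\ne0$, some $w\in C$ has $pe\ne0$. Condition (3.1) is automatic when $f_x$ is differentiable at $x^0$, or is Lipschitz near $x^0$. Theorem 2 thus covers the twice continuously differentiable case, for which credit belongs to [1] and [3]. Together with (2.1), it also shows that in condition (c) the second derivatives may be replaced by a Lipschitz condition on the gradient near $x^0$.
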